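# Group zero-norm regularized robust loss minimization: short proofs of the statistical error bound and of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives short proofs of the main results of Liang and Bi on the inexact proximal majorization-minimization (PMM) method for group zero-norm regularized robust loss minimization. Their statistical error bound follows, with the same constants, from a dichotomy: either the computed point is the true vector, or the bound is implied by the elementary estimate coming from the ridge term. The argument treats iterates and cluster points together, and it yields exact recovery for piecewise linear losses. We also derive global and linear convergence directly from the Kurdyka–Łojasiewicz (KL) inequality. Two of the original statements need corrected hypotheses, as we show by counterexamples.

**Index Terms**—group zero-norm, PMM, statistical error bound, exact recovery, KL property

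## I. Introduction

A nonconvex estimator is usually computed only up to stationarity. Its analysis should therefore show that the algorithm converges and that the points it produces are close to the true vector.

### A. Motivation

Let $A\in\mathbb R^{n\times p}$ and $b\in\mathbb R^n$. Let $J_1,\dots,J_m$ partition the rows of a matrix $B$ with $p$ columns, and put $G(x):=(\|(Bx)_{J_i}\|)_{i=1}^m$. Liang and Bi [1] study
$$\min_x\ F(x)+\nu\|G(x)\|_0,\qquad F(x):=\vartheta(Ax-b)+\tfrac\mu2\|x\|^2+\mathbb I_{\mathcal X}(x),\tag{1}$$
where $\mu,\nu>0$, the loss $\vartheta$ is finite, convex and bounded below, and $\mathcal X$ is nonempty, closed and convex.

They apply a PMM method to a difference-of-convex (DC) surrogate of (1). Their Theorem 1 concerns its convergence. Their Theorems 2–5 give the statistical error bound, which we regard as the main theorem. For two classes of losses, it bounds the distance from an iterate or cluster point $x$ to the true vector $x^*$ by
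$$\|x-x^*\|\le\frac{2\sigma M\sqrt s}{2\mu\sigma+(\tau\kappa-K\alpha Ms)}.\tag{2}$$
Here $\sigma$ measures the noise, $s$ the sparsity and $\kappa$ the restricted eigenvalue. All constants are specified in Section IV.

### B. Prior Arts and Contributions

The PMM method comes from Tang et al. [3]. The work closest to [1] is the element-wise analysis of Zhang et al. [2]; see also [4] for quantile regression.

The proof of (2) in [1] writes the loss increment as a quotient involving a difference of squares. It then differentiates the squared loss, estimates a denominator depending on the iterate, and solves the resulting inequality. This is done once for each class of losses, each time followed by a separate argument for cluster points.

We replace these steps by two observations. The ridge term alone gives $\mu\|x-x^*\|\le M\sqrt s$. Moreover, *the parenthesis in (2) is nonpositive unless $x=x^*$*. Together they give (2).

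The scope of our results is as follows.

1. Theorems 2–4 of [1] are proved with their stated constants, under hypotheses that are no stronger.
2. Theorem 5 of [1] is false with its printed threshold (Example 2). We prove it under a condition weaker than the one its original proof uses.
3. Theorem 1(ii) of [1] is false without further regularity of the penalty (Example 1). We prove both parts of that theorem when the penalty has a Lipschitz derivative, as SCAD and MCP do. We also prove part (i) for definable penalties. Part (i) for a penalty with neither property is not settled here, nor by the argument in [1].

Several ingredients are borrowed. The cone argument in Lemma 3 is the usual one for the Lasso [5]. Separating clean from corrupted observations is classical in $\ell_1$ decoding [6], [7]. The convergence proof follows the KL scheme of [8], [9], with the conjugate lifting of [10]. Its inequality (8) is a sequence version of [11, Theorem 3.6] and [12, Proposition 3.7]. The saving in that part is more modest: it needs neither subdifferential formulas nor an analysis of the cluster set.

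### C. Organization and Notation

Section II collects the tools, Section III treats convergence, Section IV proves the error bound, and Section V concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|x\|_Q^2:=\langle x,Qx\rangle$, $e$ for the all-ones vector, and $\mathbb I_{\mathcal X}$ for the indicator function of $\mathcal X$. The symbol $\partial$ denotes the limiting subdifferential, and $z$ is critical for $f$ if $0\in\partial f(z)$. Note that $G$ is $\|B\|$-Lipschitz.

## II. Preliminaries

### A. Subdifferentials and the KL property

**Definition 1.** A proper lower semicontinuous (lsc) function $f$ has the *KL property* at $\bar z\in\operatorname{dom}\partial f$ if
$$\chi'(f(z)-f(\bar z))\operatorname{dist}(0,\partial f(z))\ge1$$
for all $z$ in a neighborhood $\mathcal U$ of $\bar z$ with $0<f(z)-f(\bar z)<t_0$. Here $t_0>0$, and $\chi$ is continuous and concave on $[0,t_0)$, vanishes at $0$, and is $C^1$ with $\chi'>0$ on $(0,t_0)$. The *exponent is* $1/2$ if $\chi(t)$ can be taken to be a multiple of $\sqrt t$.

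A proper lsc function definable in an o-minimal structure has this property throughout $\operatorname{dom}\partial f$ [9, Section 4].

**Lemma 1.** *Let $f$ be proper, lsc and finite at $z$, and let $r\ge0$. If $f(y)\ge f(z)-r\|y-z\|+o(\|y-z\|)$, then $\operatorname{dist}(0,\partial f(z))\le r$.*

*Proof.* For $r'>r$, the point $z$ locally minimizes $f+r'\|\cdot-z\|$. Fermat's rule and the sum rule with a Lipschitz summand [13, 10.1 and 10.10] give a subgradient of norm at most $r'$. ∎

### B. The family of surrogate functions

As in [1], let $\phi$ be a closed convex function, finite near $[0,1]$ and strictly convex on $[0,1]$, with $\min_{[0,1]}\phi=0$ and $\phi(1)=1$. Put $\psi:=\phi+\mathbb I_{[0,1]}$. Its conjugate $\psi^*(t)=\max_w\{tw-\psi(w)\}$ is $C^1$, and the maximum is attained at $w=(\psi^*)'(t)\in[0,1]$ [14, Theorems 23.5, 25.5 and 26.3].

Fix $\rho\ge1$ and $\lambda:=\rho\nu$. The surrogate objective and its lifting are
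$$\Theta(x):=F(x)+\lambda\langle e,G(x)\rangle-\nu\sum_i\psi^*(\rho G_i(x)),$$
$$H(x,w):=F(x)+\lambda\langle e-w,G(x)\rangle+\nu\sum_i\psi(w_i).$$
Both are continuous on their closed domains. With $w_\rho(x):=((\psi^*)'(\rho G_i(x)))_{i=1}^m$, we have
$$\Theta(x)=\min_wH(x,w)=H(x,w_\rho(x))\ge\inf\vartheta+\tfrac\mu2\|x\|^2.\tag{3}$$

## III. Proximal MM method for the DC surrogate

### A. The method and its optimality inequality

The method of [1] starts from an approximate minimizer $x^0\in\mathcal X$ of
$$\vartheta(Ax-b)+\tilde\lambda\langle e,G(x)\rangle+\tfrac{\tilde\gamma_1}2\|x\|^2+\tfrac{\tilde\gamma_2}2\|Ax\|^2.\tag{4}$$
Our theorems allow any $x^0\in\mathcal X$. The iteration is
$$w^k=w_\rho(x^k),\qquad x^{k+1}=\arg\min_x\Big\{H(x,w^k)+\tfrac12\|x-x^k\|_{Q_k}^2-\langle\delta^k,x\rangle\Big\}.$$
Of the parameter rules in [1], we use only that the positive definite matrices $Q_k$ are bounded and that, for $k\ge1$,
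$$Q_k\succeq Q\succ0,\qquad\|Q^{-1/2}\delta^k\|\le d_k/\sqrt2,\qquad\text{where }d_k:=\|x^k-x^{k-1}\|_Q.$$

By optimality, $u^k:=\delta^{k-1}+Q_{k-1}(x^{k-1}-x^k)$ is a subgradient of the $\mu$-strongly convex function $H(\cdot,w^{k-1})$ at $x^k$. Hence, for all $y$,
$$H(y,w^{k-1})\ge H(x^k,w^{k-1})+\langle u^k,y-x^k\rangle+\tfrac\mu2\|y-x^k\|^2.\tag{5}$$
Also $\|u^k\|=O(d_k+d_{k-1})$.

### B. Convergence analysis

Let $(f,z^k)$ denote either $(\Theta,x^k)$ or $(H,(x^k,w^{k-1}))$, and put $\Psi_k:=f(z^k)+d_k^2/4$.

**Lemma 2.** *The following hold, with $k\ge1$.*

*(i) $\Psi_k-\Psi_{k+1}\ge d_{k+1}^2/4$. The iterates are bounded, $d_k\to0$ and $u^k\to0$.*

*(ii) We have*
$$\operatorname{dist}(0,\partial\Theta(x^k))\le\|u^k\|+\lambda\|B\|\|w^k-w^{k-1}\|,\tag{6}$$
$$\operatorname{dist}(0,\partial H(x^k,w^{k-1}))\le\|u^k\|+\lambda\|B\|\|x^k-x^{k-1}\|.\tag{7}$$

*Proof.* (i) Inequality (5) at index $k+1$, with $y=x^k$, gives
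$$\Theta(x^k)-H(x^{k+1},w^k)\ge d_{k+1}^2-\tfrac1{\sqrt2}d_kd_{k+1}\ge\tfrac12d_{k+1}^2-\tfrac14d_k^2.$$
By (3), the left side is at most $f(z^k)-f(z^{k+1})$. This proves the descent inequality. The other claims follow from the lower bound in (3).

(ii) We have $\Theta(y)=H(y,w^{k-1})+R(G(y))$, where
$$R(t):=\lambda\langle w^{k-1},t\rangle-\nu\sum_i\big[\psi^*(\rho t_i)+\psi(w_i^{k-1})\big].$$
The gradient of $R$ at $G(x^k)$ is $\lambda(w^{k-1}-w^k)$, so (5) and Lemma 1 give (6). Since $w^{k-1}$ minimizes $H(x^{k-1},\cdot)$, we also have
$$H(y,w)\ge H(y,w^{k-1})-\lambda\langle w-w^{k-1},G(y)-G(x^{k-1})\rangle.$$
Now (5) and Lemma 1 give (7). ∎

**Theorem 1.** *(i) Let $\Theta$ be definable in an o-minimal structure. Suppose that $\psi$ is definable in the same structure or that $(\psi^*)'$ is Lipschitz. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a critical point of $\Theta$.*

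*(ii) If $(\psi^*)'$ is Lipschitz and $\Theta$ has the KL property of exponent $1/2$ at a cluster point $\bar x$, then $x^k\to\bar x$ R-linearly.*

*Proof.* Take $f=\Theta$ if $(\psi^*)'$ is Lipschitz. Otherwise take $f=H$, which is definable because $\Theta$, $\psi$, $\psi^*$ and $G$ are. By Lemma 2, there is $C>0$ with $\operatorname{dist}(0,\partial f(z^k))\le C(d_k+d_{k-1})$ for $k\ge2$.

Let $\bar x$ be a cluster point, and let $\bar z$ be $\bar x$ or $(\bar x,w_\rho(\bar x))$ accordingly. The right sides of (6) and (7) tend to zero, because $w_\rho$ is uniformly continuous on bounded sets. Hence $\bar x$ is critical for $\Theta$ and $\bar z$ is critical for $f$. Moreover, $r_k:=\Psi_k-f(\bar z)$ decreases to zero. If some $r_k$ vanishes, the iterates are eventually constant, so assume that all $r_k>0$.

Choose $\varepsilon>0$ and $k_0\ge2$ such that, for $k\ge k_0$, we have $r_k<t_0$, and $z^k\in\mathcal U$ whenever $\|x^k-\bar x\|_Q<\varepsilon$. Put $\Phi(t):=2C\chi(t/2)+2\sqrt t$. For $k\ge k_0$ with $\|x^k-\bar x\|_Q<\varepsilon$, we claim that
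$$\Phi'(r_k)(d_k+d_{k-1})\ge1.\tag{8}$$
If $r_k\le d_k^2$, the square-root term suffices. Otherwise $r_k/2<f(z^k)-f(\bar z)\le r_k$, and the KL inequality gives $C\chi'(r_k/2)(d_k+d_{k-1})\ge1$.

By Lemma 2(i), (8) and the concavity of $\Phi$,
$$d_{k+1}^2\le4(d_k+d_{k-1})\big(\Phi(r_k)-\Phi(r_{k+1})\big).$$
The arithmetic-geometric mean inequality gives
$$2d_{k+1}\le\tfrac12(d_k+d_{k-1})+8\big(\Phi(r_k)-\Phi(r_{k+1})\big).$$
That is, $d_{k+1}\le V_k-V_{k+1}$, where $V_k:=d_k+\frac12d_{k-1}+8\Phi(r_k)\to0$.

The quantity $\|x^k-\bar x\|_Q+V_k$ is below $\varepsilon$ for some $k\ge k_0$, and by induction it is nonincreasing from then on. Thus $\sum d_k<\infty$ and $x^k\to\bar x$.

In case (ii), $\Phi(t)=c_1\sqrt t$ for some $c_1>0$. For large $k$, (8) then gives
$$r_k\le\tfrac12c_1^2(d_k^2+d_{k-1}^2)\le2c_1^2(r_{k-2}-r_k).$$
So $r_k$ decays geometrically, and so does $\|x^k-\bar x\|_Q\le2\sum_{j\ge k}\sqrt{r_j}$. ∎

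The last term of (6) is absent from [1, Lemma 4(ii)], where the optimality condition for $x^k$ is written with $w^k$ in place of $w^{k-1}$. The next example shows that it matters.

**Example 1.** Let $n=p=m=1$, $A=\mu=\nu=1$, $B=1/\rho$, $b=0$, $Q_k=Q=1$ and $\delta^k=0$. Take
$$\phi(t)=\tfrac12(t+|t|^3),\qquad\vartheta(z)=\psi^*(z)+\tfrac12(z-2)^2.$$
All data are semialgebraic. For $x\ge0$ we have $\Theta(x)=(x-\frac12)^2+\frac74$, which has KL exponent $1/2$ at $\frac12$.

On $[\frac12,2]$, the weight $w=w_\rho(x)$ satisfies $x=\frac12+\frac32w^2$. If the three parameters in (4) equal $\frac12$, its minimizer has weight $w^0\in(0,1)$ given by $w^0+3(w^0)^2=\frac12$. The iteration becomes
$$w^{k+1}+\tfrac92(w^{k+1})^2=w^k+\tfrac32(w^k)^2.$$
Hence $w^k\downarrow0$ and $w^{k+1}/w^k\to1$. So $x^k\to\frac12$, but not R-linearly, contrary to [1, Theorem 1(ii)].

## IV. Statistical error bound for the iterates and their cluster points

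As in [1], let $B=I$ and $b=Ax^*+\varpi$. The vector $x^*\in\mathcal X$ has group support $\bar S$ of size $\bar r\ge1$, and $\bar J$ denotes the support of $\varpi$. Write
$$N_S(h):=\sum_{i\in S}\|h_{J_i}\|,\qquad N(h):=\sum_{i=1}^m\|h_{J_i}\|.$$
Fix $c>2$ and put $K:=\frac{3c}{c-2}=1+\frac{2(c+1)}{c-2}$. The restricted eigenvalue condition of [1] is the following.

**Assumption 1.** There is $\kappa>0$ such that $\|Ah\|^2\ge2n\kappa\|h\|^2$ whenever $N(h)\le KN_S(h)$ for some $S\supseteq\bar S$ with $|S|\le1.5\bar r$.

Three matrix norms occur in [1] without definition. We need only the properties used there:
$$\|Ah\|\le\|A\|_{2,\infty}N(h),\qquad\|Ah\|_\infty\le\|A\|_\infty N(h),\qquad\|A_{\bar J\cdot}h\|_1\le|\!|\!|A_{\bar J\cdot}|\!|\!|_1N(h).$$

We treat iterates and cluster points together through the following notation, where $S$ is the index set in condition (9) below.

| | $x$ | $v$ | $\xi$ | $\omega$ | $s$ |
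|---|---|---|---|---|---|
| iterate | $x^k$ | $e-w^{k-1}$ | $u^k-\mu x^*$ | $\max_{i\in\bar S}v_i$ | $\lvert S\rvert$ |
| cluster point | $\bar x$ | $e-w_\rho(\bar x)$ | $-\mu x^*$ | $1$ | $1.5\bar r$ |

Each class of losses comes with nonnegative constants $\sigma,\alpha,\beta,\tau$, given in Theorems 2 and 3. Put
$$\Delta:=x-x^*,\qquad\epsilon:=\|G(\xi)\|_\infty,\qquad M:=\beta+\epsilon+\lambda\omega,$$
$$D:=\vartheta(Ax-b)-\vartheta(Ax^*-b),\qquad E:=D+\beta N(\Delta).$$
Under the condition
$$S\supseteq\bar S,\qquad|S|\le1.5\bar r,\qquad v_i\ge\tfrac12\ \ (i\notin S),\qquad\lambda\ge c(\beta+\epsilon),\tag{9}$$
we shall prove
$$(2\mu\sigma+\tau\kappa-K\alpha Ms)\|\Delta\|\le2\sigma M\sqrt s.\tag{10}$$
The upper bounds on $\lambda$ in [1] say exactly that the coefficient on the left is positive, so (10) gives (2). (In the range for $\lambda$ in [1, Theorem 2], $p$ is a misprint for $n$, as its proof shows.)

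By Lemma 2(i) and continuity, (5) also holds with $(\bar x,w_\rho(\bar x),0)$ in place of $(x^k,w^{k-1},u^k)$. In either case take $y=x^*$, expand $\|x\|^2=\|x^*+\Delta\|^2$, and use the triangle inequality on the groups in $\bar S$. This gives
$$D+\mu\|\Delta\|^2\le\langle\xi,\Delta\rangle+\lambda\omega N_{\bar S}(\Delta)-\lambda\sum_{i\notin\bar S}v_i\|\Delta_{J_i}\|.\tag{11}$$

**Lemma 3.** *Suppose that (9) holds and $E\ge0$. Then*
$$N(\Delta)\le KN_S(\Delta)\le K\sqrt s\|\Delta\|,\qquad E+\mu\|\Delta\|^2\le M\sqrt s\|\Delta\|.\tag{12}$$
*In particular, $\mu\|\Delta\|\le M\sqrt s$, and (10) holds whenever*
$$\Delta=0\qquad\text{or}\qquad\tau\kappa\le K\alpha Ms.\tag{13}$$

*Proof.* Since $\langle\xi,\Delta\rangle\le\epsilon N(\Delta)$, inequality (11) gives
$$0\le E+\mu\|\Delta\|^2\le MN_S(\Delta)-(\tfrac\lambda2-\beta-\epsilon)N_{S^c}(\Delta).$$
By (9), $M\le\frac{c+1}c\lambda$ and $\frac\lambda2-\beta-\epsilon\ge\frac{c-2}{2c}\lambda$. Together with $N_S(\Delta)\le\sqrt s\|\Delta\|$, this proves (12). Under (13), the left side of (10) is at most $2\sigma\mu\|\Delta\|\le2\sigma M\sqrt s$. ∎

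It remains to check $E\ge0$ and (13) for each class of losses. We use one elementary fact. If $\ell\ge0$, $\ell(0)=0$ and $\ell^2$ is strongly convex with modulus $\bar\rho$, then quadratic growth of $\ell^2$ at its minimizer gives
$$\ell(z)\ge\eta\|z\|,\qquad\eta:=\sqrt{\bar\rho/2}.\tag{14}$$

### A. The case where the square of the loss is strongly convex

**Assumption 2.** The loss $\vartheta$ is even and subadditive, $\vartheta(0)\le0$, and $\vartheta^2$ is strongly convex with modulus $\bar\rho$. The subgradients of $\vartheta$ at points of $\mathcal Z:=A\mathcal X-b$ have norm at most $L_\vartheta$.

The last condition is the sense in which [1, Lemma 6] uses the Lipschitz modulus on $\mathcal Z$. Remark 1 treats a weaker reading.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put*
$$\sigma=\vartheta(\varpi),\qquad\alpha=L_\vartheta\|A\|_{2,\infty},\qquad\beta=L_\vartheta\|A\|,\qquad\tau=n\bar\rho.$$
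*Then (10) holds for every iterate satisfying (9). It holds for every cluster point, even without (9).*

*Proof.* For all $z$ we have $\vartheta(0)\le\vartheta(z)+\vartheta(-z)=2\vartheta(z)$. Hence $\vartheta(0)=0$ and $\vartheta\ge0$, so (14) applies.

There is $\zeta\in\partial\vartheta(-\varpi)$ with $\|\zeta\|\ge\eta$. Indeed, if $\varpi\ne0$, every subgradient satisfies $\langle\zeta,-\varpi\rangle\ge\vartheta(-\varpi)\ge\eta\|\varpi\|$. If $\varpi=0$, every vector of norm $\eta$ is a subgradient. Thus $\eta\le L_\vartheta$. Also $D\ge\langle\zeta,A\Delta\rangle\ge-\beta\|\Delta\|$, so $E\ge0$.

Apply Assumption 1 to a unit vector $h$ supported on one group of $\bar S$. This gives
$$\tau\kappa=2n\kappa\eta^2\le L_\vartheta^2\|Ah\|^2\le\alpha\beta\le K\alpha Ms.$$
So (13) always holds, and Lemma 3 proves the first claim.

For a cluster point, $\xi=-\mu x^*$ is supported on the groups in $\bar S$. Dropping the last sum in (11) gives
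$$\mu\|\Delta\|\le\beta+(\epsilon+\lambda)\sqrt{\bar r}\le M\sqrt s.$$
With (13), this again yields (10). ∎

Theorem 2 contains [1, Theorems 2 and 3]. It also shows that the hypothesis on the inactive groups in the latter is unnecessary.

**Remark 1.** Under (9), the bound (10) remains true if $L_\vartheta$ is only a Lipschitz constant of the restriction of $\vartheta$ to $\mathcal Z$. We still have $|D|\le L_\vartheta\|A\Delta\|$, so $E\ge0$ and (12) holds. The function $q(t):=\vartheta^2(tA\Delta-\varpi)$ satisfies $q(1)-q(0)=2\sigma D+D^2$ and $q'_+(0)\ge-2\sigma\beta N(\Delta)$. Assumption 1 and strong convexity therefore give
$$\tau\kappa\|\Delta\|^2\le\eta^2\|A\Delta\|^2\le2\sigma E+D^2\le2\sigma E+\alpha\beta N(\Delta)\|\Delta\|.$$
Inserting (12) and $\beta\le M\sqrt s$ gives (10).

### B. The case where the loss is of piecewise linear type

**Assumption 3.** The loss is $\vartheta(z)=\frac1n\sum_i\theta(z_i)$, where $\theta\ge0$ is convex and $\tilde\rho$-Lipschitz, $\theta(0)=0$, and $\theta^2$ is strongly convex with modulus $\bar\rho$.

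**Theorem 3.** *Let Assumptions 1 and 3 hold, and put*
$$\sigma=\|\varpi\|_\infty,\qquad\alpha=\|A\|_\infty,\qquad\beta=2n^{-1}\tilde\rho\,|\!|\!|A_{\bar J\cdot}|\!|\!|_1,\qquad\tau=\bar\rho/\tilde\rho.$$
*Then (10) holds for every iterate or cluster point $x$ satisfying (9). If in addition $K\alpha Ms<\kappa\sqrt{2\bar\rho}$, then $x=x^*$.*

*Proof.* By (14), $\eta|t|\le\theta(t)\le\tilde\rho|t|$. In particular, $\eta\le\tilde\rho$. Put $y:=A\Delta$. Using (14) outside $\bar J$ and Lipschitz continuity on $\bar J$, we get
$$nD\ge\eta\|y_{\bar J^c}\|_1-\tilde\rho\|y_{\bar J}\|_1\ge\eta\|y\|_1-2\tilde\rho\|y_{\bar J}\|_1.$$
Hence $E\ge\eta\|y\|_1/n\ge0$. By Assumption 1 and (12),
$$2\eta\kappa\|\Delta\|^2\le\frac\eta n\|y\|_\infty\|y\|_1\le\alpha N(\Delta)E\le K\alpha Ms\|\Delta\|^2.$$
So either $\Delta=0$ or $2\eta\kappa\le K\alpha Ms$, which is the exact recovery claim. Since $\tau=2\eta^2/\tilde\rho\le2\eta$, it also gives (13), and Lemma 3 gives (10). ∎

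For iterates, Theorem 3 contains [1, Theorem 4]. For cluster points, [1] uses the SCAD function $\phi(t)=\frac{a-1}{a+1}t^2+\frac2{a+1}t$ with $a>1$. Since $\phi'(\frac12)=1$, the weight condition in (9) with $S=\bar S$ reads
$$\|\bar x_{J_i}\|\le1/\rho\qquad(i\notin\bar S).$$
The proof of [1, Theorem 5] uses the smaller threshold $\frac a{\rho(a+1)}$, which is therefore covered. Its statement has $\frac{2a}{\rho(a+1)}$, and that version fails.

**Example 2.** Take singleton groups, $\theta=|\cdot|$, $\mathcal X=\{x\in\mathbb R^3:x_2\le1\}$ and
$$A=\begin{pmatrix}5&1&0\\0&0&0\end{pmatrix},\qquad x^*=(10.2,0,0),\qquad\varpi=(0,1).$$
Let $a=3$, $\rho=\frac32$, $c=5$, $\mu=10^{-6}$ and $\lambda=51\mu$. On the cone $|h_2|+|h_3|\le4|h_1|$ we have $\|Ah\|^2\ge h_1^2\ge\|h\|^2/17$, so $\kappa=1/68$ is admissible.

Here $\sigma=1$, $\alpha=K=5$, $\beta=0$, $\tau=2$, $\lambda=c\epsilon$ and $M=61.2\mu$. The denominator in (2) exceeds $0.027$, and the bound is below $0.01$.

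Consider $\bar x=(10,1,0)$, where $v=(0,0,1)$. At this point the loss plus $\mathbb I_{\mathcal X}$ has the subgradients $(5t,t+t',0)$ with $|t|\le\frac12$ and $t'\ge0$. They include $-10^{-3}(266,53,0)$, so $\bar x$ minimizes (4) over $\mathcal X$ when its three parameters equal $10^{-3}$. They also include $-\mu\bar x$, so the exact iteration stays at $\bar x$. The inactive entries of $\bar x$ are at most $\frac{2a}{\rho(a+1)}=1$, yet $\|\bar x-x^*\|>1$.

## V. Conclusions and Prospects

The single inequality (5) gives descent, approximate criticality and the statistical estimate. The error bound of [1] then reduces to the ridge estimate and, for losses of piecewise linear type, exact recovery. It remains to decide whether Theorem 1(i) holds when $\Theta$ is definable but $\psi$ is not and $(\psi^*)'$ is not Lipschitz.
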